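# Sparsity of Intermediate Solutions in the Dual Augmented Lagrangian Algorithm for Arbitrary Design Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of the dual augmented Lagrangian (DAL) algorithm is usually explained by the sparsity of its intermediate solutions. We ask whether they are in fact sparse. In general they are not: whatever the distribution of the initial solution, half of the coefficients can stay non-zero for arbitrarily many iterations, although the minimizer has only one. We then show that two small changes, thresholding the accumulated update and initializing it with Gaussian noise, give sparsity for every design matrix. With $m$ observations and a polynomially scaled initial proximity parameter, all outer and inner iterates have, with high probability, at most $(1+\tau)(m+1)$ non-zero coefficients or groups, for any fixed $\tau>0$. For the trace norm, their rank is at most $\sqrt{2(1+\tau)(m+1)}$. These bounds nearly equal the worst-case bounds for the minimizer itself. The objective is not perturbed, and convergence remains exponential, and super-linear for $\ell_1$-regularization. In the $\ell_1$ case we also prove a matching lower bound on the trade-off between sparsity and the proximity parameter.

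**Keywords:** dual augmented Lagrangian, dual averaging, sparse estimation, low-rank iterates, Barvinok–Pataki bound

## 1 Introduction

A sparsity-inducing regularizer makes an estimate easier to interpret, and it is also expected to make the estimate cheaper to compute. The DAL algorithm (Tomioka and Sugiyama, 2009) is built on this expectation. Tomioka, Suzuki and Sugiyama (2011), hereafter TSS, proved that it needs few outer iterations. They argued that each iteration is cheap because its Newton systems involve only the variables that are currently non-zero, but they gave no bound on the number of these variables. Later solvers rely on the same premise (Li, Sun and Toh, 2018). We ask: *how sparse are the intermediate solutions when nothing is assumed about the design matrix?*

With $m$ observations, some minimizer has at most $m$ non-zero coefficients, at most $m$ non-zero groups, or rank $r$ with $r(r+1)/2\le m$, depending on the regularizer. Three obstacles separate this classical fact from a statement about DAL.

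The first is the proximity term. It turns each step into an elastic-net problem, which spreads weight over correlated variables (Zou and Hastie, 2005).

The second is the inner loop. Most of the work is done at points that solve no optimization problem and that depend on all the earlier history, including any random choices.

The third is scale. The proximity parameter grows exponentially, so a bound that depends even logarithmically on the size of the thresholded vector deteriorates at every iteration.

We show that the first obstacle is real for the original algorithm (Theorem 1). We then give a variant, *lazy DAL*, that overcomes all three. It has the same type of inner problem and the same stopping criterion. A single random draw makes all its intermediate solutions sparse, simultaneously for all iterations, losses and regularization constants (Theorem 8).

The lazy update comes from dual averaging (Nesterov, 2009; Xiao, 2010). The use of noise to control rank comes from smoothed analyses of the Burer–Monteiro method, of which Cifuentes and Moitra (2022) is closest to this work. To our knowledge, earlier bounds for the iterates of proximal methods are either local or require a special design. Ours hold from the first inner step, and need no strict complementarity, uniqueness or conditioning assumption.

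Section 2 reviews DAL and gives the negative result. Section 3 introduces lazy DAL, and Section 4 specializes it to three regularizers. Section 5 contains the analysis, Section 6 compares it with earlier work, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Estimation problem and the DAL algorithm

We first fix a class of regularizers and a measure of sparsity. We then recall DAL and show that its iterates can be dense.

### 2.1 Objective

Let $w\in\mathbb R^n$, $n\ge2$, be partitioned into matrix blocks $W_j\in\mathbb R^{p_j\times q_j}$. For $A\in\mathbb R^{m\times n}$ and $\lambda>0$, consider

$$
\underset{w\in\mathbb R^n}{\text{minimize}}\quad f(w):=f_\ell(Aw)+\lambda\Omega(w),\qquad \Omega(w):=\sum_j\|W_j\|_*, \tag{1}
$$

where $\|\cdot\|_*$ is the trace norm. The loss $f_\ell:\mathbb R^m\to[0,\infty)$ is strictly convex and has a $(1/\gamma)$-Lipschitz gradient. The squared and logistic losses are examples. We write $f_\ell^*$ for its convex conjugate, $W^*$ for the set of minimizers of $f$, and $f_{\min}$ for the minimum.

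We measure sparsity by

$$
\kappa(w):=\sum_j\frac{r_j(r_j+1)}2,\qquad r_j:=\operatorname{rank}W_j .
$$

If $W_j=U_j\Sigma_jV_j^\top$ are compact singular value decompositions, then $\kappa(w)$ is the dimension of the cone $\{(U_jS_jV_j^\top)_j:S_j\succeq0\}$, on which $\Omega$ is linear. An extreme point of $W^*$ has $\kappa\le m$, since otherwise one could move both ways inside this cone without changing $Aw$ (Barvinok, 1995; Pataki, 1998; Boyer et al., 2019).

The dual norm of $\Omega$ is $\Omega^\circ(w)=\max_j\|W_j\|_{\rm op}$, and we denote its unit ball by $K$. With $\|\cdot\|$ the Euclidean norm,

$$
\Omega^\circ(w)\le\|w\|\le\Omega(w)\le\sqrt{\kappa(w)}\,\|w\|. \tag{2}
$$

The proximity operator $P_\theta$ of $\theta\Omega$ replaces each singular value $x$ by $(x-\theta)_+$. For $w=P_\theta(z)$ we have

$$
z-w\in\theta K,\qquad \langle z-w,w\rangle=\theta\Omega(w),\qquad \|w\|=\operatorname{dist}(z,\theta K). \tag{3}
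$$

### 2.2 The DAL algorithm

Throughout we use the schedule $\eta_t=2^t\eta_0$ from the experiments of TSS. At iteration $t$, DAL defines

$$
w^{t+1}(\alpha):=P_{\lambda\eta_t}(w^t+\eta_tA^\top\alpha) \tag{4}
$$

and minimizes the augmented Lagrangian function

$$
\varphi_t(\alpha):=f_\ell^*(-\alpha)+\frac1{2\eta_t}\|w^{t+1}(\alpha)\|^2, \tag{5}
$$

whose gradient is $Aw^{t+1}(\alpha)-\nabla f_\ell^*(-\alpha)$. It accepts $\alpha^t$ and sets $w^{t+1}=w^{t+1}(\alpha^t)$ when

$$
\|\nabla\varphi_t(\alpha^t)\|\le\sqrt{\gamma/\eta_t}\;\|w^{t+1}-w^t\|. \tag{6}
$$

With exact inner minimization, this is the proximal point algorithm for $f$.

### 2.3 Dense intermediate solutions

Let $\Omega$ be the $\ell_1$-norm and let $A$ consist of any $m$ rows of a Hadamard matrix. Take $f_\ell(x)=\frac12\|x-ce_1\|^2$ with $c>\lambda$, and $w^0=0$. Substitution in (4) shows that exact DAL gives $w^t=b_tA^\top e_1$, where

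$$
b_{t+1}=\frac{b_t+\eta_t(c-\lambda)}{1+n\eta_t}>0 .
$$

Every iterate therefore has $n$ non-zero coefficients. One might hope to avoid this by assuming a unique minimizer, choosing a large $\eta_0$, or starting at random. These remedies fail even in combination.

**Theorem 1.** *Let $\Omega$ be the $\ell_1$-norm, $n$ even, $m=1$, $\lambda=1$ and $f_\ell(x)=\frac12(x-2)^2$. Fix any $\eta_0>0$ and any distribution of $w^0$. For every sufficiently large $T$ there is a design $A\in[1,2]^{1\times n}$ with the following properties. The minimizer is unique and has one non-zero coefficient. With probability at least $1/3$, exact DAL satisfies $\kappa(w^{t+1})\ge n/2$ for all $T^{2/3}\le t\le T$.*

*Proof.* See Appendix B.1. ∎

## 3 Dual averaging view

A random start fails because thresholding erases it. Once two identical columns have zero coefficients, DAL treats them identically forever. We therefore keep the vector $z^t$ *before* thresholding and replace (4) by

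$$
w^{t+1}(\alpha):=P_{2\lambda\eta_t}(z^t+\eta_tA^\top\alpha). \tag{7}
$$

From now on, (5) and (6) refer to (7). For a failure probability $\delta\in(0,1)$, put

$$
\Lambda:=\max_j(\sqrt{p_j}+\sqrt{q_j})+\sqrt{2\ln(2n/\delta)}>3 .
$$

**Algorithm 1 (lazy DAL).**

1. Draw $\xi\sim N(0,I_n)$. Set $z^0=(\lambda\eta_0/\Lambda)\xi$, $w^0=P_{\lambda\eta_0}(z^0)$ and $\beta^0=0\in\mathbb R^m$.
2. For $t=0,1,\dots$:
   - Put $\hat\alpha^t=\beta^t/\max\{\eta_t,\ \Omega^\circ(A^\top\beta^t)/\lambda\}$.
   - Start from $\hat\alpha^t$, or from any point where $\varphi_t$ is no larger. Apply a descent method to $\varphi_t$ until it reaches a point $\alpha^t$ satisfying (6).
   - Set $w^{t+1}=w^{t+1}(\alpha^t)$, $\beta^{t+1}=\beta^t+\eta_t\alpha^t$ and $z^{t+1}=z^t+\eta_tA^\top\alpha^t$.

The point $\hat\alpha^t$ is a weighted average of the past dual solutions, rescaled to be dual feasible as in Section 7.1.2 of TSS. The iterates have the form

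$$
w^t=P_{\lambda\eta_t}(z^0+A^\top\beta^t). \tag{8}
$$

The whole history thus enters through $m+1$ numbers, and the noise $z^0$ is never erased. The noise is needed, because with $z^0=0$ identical columns again receive identical coefficients.

We call $w^{t+1}(\alpha)$ an **intermediate solution** whenever $\varphi_t(\alpha)\le\varphi_t(\hat\alpha^t)$. This includes every outer iterate and every accepted step of every inner descent method.

## 4 Exemplary instances

Here we describe what Section 5 gives for three regularizers, taking $\delta=1/n$. The bounds depend on a dimensionless parameter $\mu>0$ such that

$$
\lambda^2\eta_0\ge\mu f_{\min}. \tag{9}
$$

Any known objective value lets us enforce (9). For example, $\eta_0=\mu f_\ell(0)/\lambda^2$ suffices.

### 4.1 $\ell_1$-regularization

All blocks are scalars, $\kappa$ counts non-zero coefficients, and $\Lambda^2=O(\log n)$. The Newton matrix is $\nabla^2f_\ell^*(-\alpha)+\eta_tA_+A_+^\top$, where $A_+$ contains the $\kappa$ active columns. Already for $\mu=1$ it involves $O(m\log n+\log^2n)$ columns, and only $O(m)$ columns if $n$ is polynomial in $m$.

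### 4.2 Group lasso

The blocks are column vectors and $\kappa$ counts non-zero groups. If the groups have size at most $p$, then $\Lambda^2=O(p+\log n)$. With $\mu=\Lambda^4$, only $O(m\log n)$ groups are active at any intermediate solution.

### 4.3 Trace norm

There is a single $d\times d$ block, and $\Lambda^2=O(d)$. The rank of every intermediate solution is $O(\sqrt{m\log d})$ for $\mu=d^2$. It is at most $\sqrt{2(1+\tau)(m+1)}$ for a suitable $\mu=d^{O(1/\tau)}$.

Partial singular value decompositions of one fixed order therefore suffice for the whole run. If a line-search trial point exceeds the rank bound, it cannot decrease $\varphi_t$ and may be rejected at once.

## 5 Analysis

We first prove that lazy DAL converges (Section 5.1). We then show that a vector of the form (8) is sparse whenever its Euclidean norm is small (Section 5.2). A norm bound for the intermediate solutions then gives the main result (Section 5.3), whose tightness we examine in Section 5.4.

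### 5.1 Convergence

The only property of the noise used in this subsection is

$$
\textbf{(S)}\qquad \Omega^\circ(z^0)\le\lambda\eta_0 .
$$

It holds with probability at least $1-\delta/2$ by (F1) in Appendix A, and it implies $w^0=0$. Define

$$
D_t(w):=\tfrac12\|w-w^t\|^2+\lambda\eta_t\Omega(w)-\langle z^t-w^t,w\rangle .
$$

By (3), $D_t(w)\ge\frac12\|w-w^t\|^2$ and $D_t(w^t)=0$. The next lemma adapts Lemma 4 of TSS, with $D_t$ in place of half the squared distance.

**Lemma 2.** *For all $w\in\mathbb R^n$ and $t\ge0$,*

$$
\eta_t\bigl(f(w^{t+1})-f(w)\bigr)\le D_t(w)-D_{t+1}(w).
$$

*Proof.* Let $D^\alpha_{t+1}$ be the function $D_{t+1}$ that would result from accepting $\alpha$. Put

$$
G(w,\alpha):=f_\ell(Aw)+f_\ell^*(-\alpha)+\alpha^\top Aw\ge0,\qquad E_t(\alpha):=\eta_t\varphi_t(\alpha)-\tfrac12\|w^t\|^2 .
$$

Expanding the definitions gives

$$
D^\alpha_{t+1}(w)-D_t(w)=\eta_t\bigl(f(w)-G(w,\alpha)\bigr)+E_t(\alpha). \tag{10}
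$$

Let $x=\nabla f_\ell^*(-\alpha^t)$, so that $\nabla f_\ell(x)=-\alpha^t$. By the smoothness of the loss and (6),

$$
\begin{aligned}
G(w^{t+1},\alpha^t)&=f_\ell(Aw^{t+1})-f_\ell(x)-\langle\nabla f_\ell(x),Aw^{t+1}-x\rangle\\
&\le\frac{\|\nabla\varphi_t(\alpha^t)\|^2}{2\gamma}\le\frac{D_t(w^{t+1})}{\eta_t}.
\end{aligned}
$$

Taking $\alpha=\alpha^t$ and $w=w^{t+1}$ in (10) therefore yields

$$
E_t(\alpha^t)\le-\eta_tf(w^{t+1}). \tag{11}
$$

Substitute (11) in (10) and use $G\ge0$. ∎

**Theorem 3.** *Assume (S), and let $w^*\in W^*$ and $C_t=\sum_{i=0}^t\eta_i$. Then $f(w^t)$ and $D_t(w^*)$ are non-increasing, and*

$$
f(w^{t+1})-f_{\min}\le\frac{\|w^*\|^2}{2C_t}+2^{1-t}f_{\min}.
$$

*Proof.* Monotonicity follows from Lemma 2 with $w=w^t$ and with $w=w^*$. Summing the latter inequalities gives $C_t(f(w^{t+1})-f_{\min})\le D_0(w^*)$. By (S) and $f_\ell\ge0$,

$$
D_0(w^*)\le\tfrac12\|w^*\|^2+2\lambda\eta_0\Omega(w^*)\le\tfrac12\|w^*\|^2+2\eta_0f_{\min}. \tag{12}
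$$

Finally, $C_t\ge2^t\eta_0$. ∎

The first term is the bound of TSS (Theorem 2) for DAL started at zero. The noise adds a relative error of $2^{1-t}$, whatever the data. For $\ell_1$-regularization, super-linear convergence is also retained.

**Theorem 4.** *Let $\Omega$ be the $\ell_1$-norm. Assume (S), and assume that $f(w^t)-f_{\min}\ge\sigma\operatorname{dist}(w^t,W^*)^2$ for some $\sigma>0$ and all $t\ge1$. Let $w^\infty$ be the projection of $z^0$ onto $W^*$. There is a constant $c$, independent of $t$, such that*

$$
\|w^{t+1}-w^\infty\|\le\frac c{\sqrt{\sigma\eta_t}}\,\|w^t-w^\infty\|\qquad(t\ge0).
$$

*Proof.* See Appendix B.2. ∎

The growth assumption is (A1) of TSS with exponent two. It holds automatically for the $\ell_1$-regularized squared and logistic losses; see Drusvyatskiy and Lewis (2018). It is not used in the rest of the paper.

### 5.2 Thresholding on a randomly shifted subspace

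We begin with a single point.

**Lemma 5.** *Fix $c\in\mathbb R^n$, $\theta\ge0$ and $\rho>0$. Let $\xi\sim N(0,I_n)$ and $w=P_\theta(c+\xi)$. Then*

$$
\mathbb E\left[(1+\rho)^{\kappa(w)}\exp\left(-\rho\langle\xi,w\rangle-\tfrac{\rho^2}2\|w\|^2\right)\right]\le1 .
$$

*Proof.* The map $P_\theta$ is Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\theta K)^2$. Hence $F(\xi):=\xi+\rho P_\theta(c+\xi)$ is Lipschitz and injective. Moreover, the Jacobian of $P_\theta$ exists and is symmetric positive semidefinite almost everywhere.

Let $z=c+\xi$, and let $W_j=U_j\Sigma_jV_j^\top$ be compact singular value decompositions. The block $Z_j$ equals $U_j(\Sigma_j+\theta I)V_j^\top$ plus a matrix of operator norm at most $\theta$ whose column and row spaces are orthogonal to $U_j$ and $V_j$. For $v=(U_jS_jV_j^\top)_j$ with small symmetric $S_j$, we have $\Sigma_j+S_j\succ0$, and so $P_\theta(z+v)=w+v$.

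The Jacobian of $P_\theta$ thus has the eigenvalue one with multiplicity at least $\kappa(w)$. It follows that $\det\nabla F\ge(1+\rho)^{\kappa(w)}$. With $\pi$ the standard Gaussian density, the change of variables formula gives

$$
1\ge\int\pi(F(\xi))\det\nabla F(\xi)\,d\xi .
$$

Since $\pi(F(\xi))=\pi(\xi)\exp(-\rho\langle\xi,w\rangle-\rho^2\|w\|^2/2)$, the claim follows. ∎

The algorithm chooses its points after seeing $\xi$, so we need a bound that is uniform over all of them. Put

$$
L:=5(m+1)\ln(7n\Lambda)+\ln(2/\delta).
$$

**Theorem 6.** *Fix $A\in\mathbb R^{m\times n}$ and $s>1$, and let $\xi\sim N(0,I_n)$. With probability at least $1-\delta$, we have $\Omega^\circ(\xi)\le\Lambda$, and for all $\beta\in\mathbb R^m$ and $\theta\ge0$ the vector $w=P_\theta(\xi+A^\top\beta)$ satisfies*

$$
\kappa(w)\le m+1+\frac{18s^2\Lambda^2\|w\|^2+L}{\ln s}. \tag{13}
$$

*Proof.* See Appendix B.3. ∎

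The sizes of $A$, $\beta$ and $\theta$ do not appear in (13). The parameter set is unbounded and has no finite Euclidean net. The proof covers a family of resolvents instead, which is bounded and still determines the singular values near the threshold.

### 5.3 Sparsity of all intermediate solutions

**Lemma 7.** *Assume (S) and (9), and put $R=\lambda\eta_0/\mu$. Every intermediate solution $w$ satisfies $\|w\|^2\le12(1+2\mu)R^2$.*

*Proof.* See Appendix B.4. ∎

For large $\mu$, the noise level is proportional to $\mu R$, whereas the norm of an intermediate solution is only of order $\sqrt\mu R$. Combining this with Theorem 6 gives our main result.

**Theorem 8.** *Fix any $A\in\mathbb R^{m\times n}$, $\mu>0$ and $s>1$. With probability at least $1-\delta$ over $\xi$, the following holds simultaneously for all losses, $\lambda$ and $\eta_0$ that satisfy (9). Condition (S) holds, and every intermediate solution $w$ of Algorithm 1, at every iteration, satisfies*

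$$
\kappa(w)\le m+1+\frac1{\ln s}\left(216\,s^2\Lambda^4\,\frac{1+2\mu}{\mu^2}+L\right).
$$

*Proof.* Work on the event of Theorem 6, which implies (S). Let $\nu=\lambda\eta_0/\Lambda=\mu R/\Lambda$. By homogeneity, $w/\nu=P_\theta(\xi+A^\top\beta)$ for some $\beta$ and $\theta$. Lemma 7 gives $\|w/\nu\|^2\le12\Lambda^2(1+2\mu)/\mu^2$. Now apply (13). ∎

**Corollary 9.** *Let $\delta=1/n$ and $\mu\ge1$. Each of the following bounds holds, with probability at least $1-1/n$, for all intermediate solutions. All constants, including $C$, are absolute.*

1. *$\kappa=O(m\log n+\Lambda^4/\mu)$.*
2. *If $\mu m\ge\Lambda^8$, then $\kappa=O\bigl(m+m\log n/\log(\mu m)\bigr)$.*
3. *If $0<\tau\le1$ and $\mu\ge n^{C/\tau}$, then $\kappa\le(1+\tau)(m+1)$.*

*Proof.* Here $L=O(m\log n)$ and $(1+2\mu)/\mu^2\le3/\mu$. For the first bound take $s=e$. For the second take $s=(\mu m)^{1/4}$, so that $s^2\Lambda^4\le\mu m$. For the third take $\ln s=(L+1)/(\tau(m+1))$. Then $s=n^{O(1/\tau)}$, and $648s^2\Lambda^4\le\mu$ if $C$ is large enough. ∎

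The problems in Theorem 1 have $f_{\min}\le3/2$. When $\eta_0$ is a sufficiently large fixed power of $n$, lazy DAL therefore never has more than two non-zero coefficients on them, with high probability. With the same $\eta_0$, DAL can have $n/2$.

### 5.4 Tightness of the bounds

A unique minimizer can have $\kappa=m$, and then every sequence converging to it eventually has $\kappa\ge m$. The third bound of Corollary 9 is therefore nearly optimal. The next result addresses the second bound.

**Theorem 10.** *Let $\Omega$ be the $\ell_1$-norm and $\lambda=\eta_0=1$. Let $m$ be even, $\mu\ge1$, and $p\ge1$ an integer with $n\ge(6\mu mp)^{p+3}$. For every distribution of $z^0$ on $[-1,1]^n$, there is a design $A$ with the following property. With probability at least $1/2$, some quadratic loss satisfying (9) makes lazy DAL produce an outer iterate with at least $mp/2$ non-zero coefficients.*

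*Proof.* See Appendix B.5. ∎

If $\mu m\ge\log n$ and $\log n/\log(\mu m)$ exceeds a suitable constant, then $p$ can be taken proportional to this ratio. The second bound of Corollary 9 thus has the optimal order among guarantees that hold for all losses at once. No other noise distribution that satisfies (S) and is chosen independently of the design improves it.

## 6 Previous studies

Earlier guarantees fall into two groups: those that rely on regularity of the problem, and those that enforce a small representation. Table 1 summarizes them.

### 6.1 Identification and restricted eigenvalues

Under non-degeneracy, proximal gradient and dual averaging methods identify the support of the solution after finitely many steps (Liang, Fadili and Peyré, 2017; Lee and Wright, 2012). Garber (2021) shows that low-rank projections are exact near a solution, within a radius governed by a spectral gap.

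For semidefinite programs, Ding, Lu and Yang (2025) show that primal augmented Lagrangian subproblems inherit the optimal rank near a strictly complementary solution, and that this can fail farther away. They also note that each subproblem has some solution within the Barvinok–Pataki bound. That fact does not control the iterates used to find it.

Xiao and Zhang (2013) keep all iterates of a homotopy method sparse under a restricted eigenvalue condition. When their hypotheses hold, the results in this group can give bounds far below $m$, so they complement ours.

### 6.2 Atomic methods and factorizations

Frank–Wolfe methods add one atom per step (Jaggi, 2013), and Carathéodory reduction can keep the representation small (Beck and Shtern, 2017). Such a reduction could be applied between DAL steps, but it would not control the next thresholding. The Hadamard example becomes dense in one step from $w^0=0$.

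The Burer–Monteiro method imposes low rank through a non-convex factorization. Its smoothed analyses (Bhojanapalli et al., 2018; Pumir, Jelassi and Boumal, 2018; Cifuentes and Moitra, 2022) perturb the cost, bound the probability of many small eigenvalues, and take a union bound over multipliers. We follow this outline. Cifuentes and Moitra reach $r(r+1)/2\approx(1+\tau)m$ for that method. Their estimate (Theorem 3.5 of the arXiv version) uses a Euclidean net and depends on the norms of the constraint map and of the multipliers. In our setting $\beta^t$ typically grows like $2^t$, so such a net would give a bound that increases with $t$. Theorem 6 has no such dependence. In addition, our subproblems are convex and we solve the unperturbed problem.

| Approach | Iterates covered | Requirement | Bound |
|---|---|---|---|
| Identification | near the solution | non-degeneracy | optimal support or rank |
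| Homotopy | all | restricted eigenvalues | order of the true sparsity |
| Frank–Wolfe | all | one atom per step | number of steps, or $m+1$ after reduction |
| Burer–Monteiro | all, by construction | perturbed cost, regular constraints | $\kappa\approx(1+\tau)m$ |
| Lazy DAL | all, inner and outer | random $z^0$, condition (9) | $\kappa\le(1+\tau)(m+1)$ |

*Table 1: Guarantees on the sparsity of iterates. The last row uses $\mu=n^{O(1/\tau)}$.*

Two further ingredients have precedents. Iterates of the form (8), without noise, occur in linearized Bregman and singular value thresholding methods (Yin et al., 2008; Cai, Candès and Shen, 2010). Lemma 5 uses the standard nonlinear change of Gaussian measure (Ramer, 1974). It is an exponential counterpart of the Stein identities that relate support size to degrees of freedom (Tibshirani and Taylor, 2012; Bellec and Zhang, 2021).

## 7 Conclusion

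The intermediate solutions of DAL need not be sparse, and a random initial solution does not make them so. If the random initialization is kept in the unthresholded variable, then all inner and outer iterates are nearly as sparse as the worst-case bound for the minimizer. This holds for every design matrix, with the $\ell_1$, group lasso and trace norm regularizers.

Our results bound the active set or rank at each inner step. They do not bound the number of inner steps, and a larger $\mu$ makes the early inner problems less well conditioned. For the group lasso and the trace norm we have proved exponential convergence, but not super-linear convergence. Closing this gap and evaluating the method numerically are left for future work.

## Appendix A. Preliminaries

We use four published results.

**(F1)** For a $p\times q$ standard Gaussian matrix $X$ and $x>0$, we have $\Pr(\|X\|_{\rm op}>\sqrt p+\sqrt q+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound over the blocks gives $\Pr(\Omega^\circ(\xi)>\Lambda)\le\delta/2$.

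**(F2)** Any $Q\ge1$ real polynomials of degree at most $d$ in $k$ variables, where $d\ge1$, realize at most $(8edQ)^k$ sign vectors in $\{-,0,+\}^Q$. For $Q\ge k$ this follows from Warren's bound $(8edQ/k)^k$, in the form given by Goldberg and Jerrum (1995). For $Q<k$ it is trivial.

**(F3)** For a fixed matrix $B$ and point $z$, the projection of $z$ onto $\{w:Bw\le r\}$ is a Lipschitz function of $r$ on the set where this polyhedron is non-empty (Yen, 1995).

**(F4)** For a closed proper convex function on $\mathbb R^n$ that attains its minimum, the exact proximal point algorithm with parameters bounded away from zero converges to a minimizer (Rockafellar, 1976).

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $A=a^\top$. Let $\bar w^t$ be the exact DAL sequence for $a=\mathbf 1$, and let $\bar f$ be the corresponding objective. By (F4), $\bar w^t$ converges to a minimizer $\bar w$, which satisfies $\bar w\ge0$ and $\mathbf 1^\top\bar w=1$.

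Split the indices into two halves. For one half $I$, the event that $\bar w_j>0$ for some $j\notin I$ has probability at least $1/2$. Take $a=\mathbf 1+\epsilon\mathbf 1_I$ with $\epsilon=4^{-T}$. Fix $w^0$ in this event, together with such an index $j$.

The point $\bar w^{t+1}$ is the proximal point of $\eta_tf$ at $\bar w^t+\eta_t\nabla(f-\bar f)(\bar w^{t+1})$. The gradient here is $O(\epsilon)$ uniformly in $t$, and proximity operators are non-expansive. Hence

$$
\max_{t\le T+1}\|w^t-\bar w^t\|=O(\epsilon2^T)\to0\qquad(T\to\infty).
$$

There is thus a $t_0\ge1$, independent of $T$, such that for large $T$ and $t_0-1\le t\le T$,

$$
w_j^{t+1}>0,\qquad\|w^t\|_\infty\le\eta_t,\qquad\alpha^t=2-a^\top w^{t+1}>0 .
$$

For these $t$, update (4) reads

$$
w_i^{t+1}=\bigl(w_i^t+\eta_t(a_i\alpha^t-1)\bigr)_+ .
$$

In particular, $w^t\ge0$ for $t_0\le t\le T$. Put $u_t=1-\alpha^t<1$ and consider a $t$ in this range.

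If $u_t<\epsilon/(1+\epsilon)$, then $a_i\alpha^t>1$ for all $i\in I$. All these coordinates of $w^{t+1}$ are then positive.

Otherwise no coordinate increases, and coordinate $j$ decreases by $\eta_tu_t$. Then

$$
u_{t-1}-u_t=a^\top(w^t-w^{t+1})\ge\eta_tu_t ,
$$

so $u_{t-1}\ge\epsilon/(1+\epsilon)$ as well. Backward induction gives

$$
1>u_{t_0-1}\ge\frac\epsilon2\prod_{i=t_0}^t\eta_i=2^{\,t^2/2-O(T)} .
$$

This is impossible when $t\ge T^{2/3}$ and $T$ is large.

By Fatou's lemma, for all large $T$, with probability greater than $1/3$ we have $w_i^{t+1}>0$ for all $i\in I$ and $T^{2/3}\le t\le T$. Fix such a $T$. These finitely many iterates are continuous in $a$. By Fatou's lemma again, the probability stays above $1/3$ when one entry of $a$ in $I$ is increased slightly. That entry is then the unique largest one, so the minimizer is unique and supported on it. ∎

### B.2 Proof of Theorem 4

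Let $S(v)=\{w:Aw=Av,\ \|w\|_1\le\|v\|_1\}$. Strict convexity of $f_\ell$ implies $S(w^*)=W^*$ for every $w^*\in W^*$. By (8), $w^t$ minimizes

$$
\tfrac12\|w-z^0\|^2-\langle\beta^t,Aw\rangle+\lambda\eta_t\|w\|_1 ,
$$

so it is the projection of $z^0$ onto $S(w^t)$. The polyhedra $S(v)$ share one constraint matrix, and their right-hand sides are Lipschitz in $v$. By (F3), there is a $c_1>0$ with

$$
\|w^t-w^\infty\|\le c_1\operatorname{dist}(w^t,W^*)\qquad\text{for all }t.
$$

Let $\omega$ be the smallest non-zero magnitude in $w^\infty$, with $\omega=\infty$ if $w^\infty=0$. If $\|w^t-w^\infty\|<\omega$, then $z_i^t-w_i^t=\lambda\eta_t\operatorname{sign}(w_i^\infty)$ on the support of $w^\infty$, and hence $D_t(w^\infty)=\frac12\|w^t-w^\infty\|^2$. Otherwise we use $D_t(w^\infty)\le D_0(w^\infty)$. In both cases,

$$
D_t(w^\infty)\le c_2\|w^t-w^\infty\|^2,\qquad c_2:=\max\{1/2,\ D_0(w^\infty)/\omega^2\}.
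$$

The growth assumption and Lemma 2 now give

$$
\sigma\eta_tc_1^{-2}\|w^{t+1}-w^\infty\|^2\le\eta_t\bigl(f(w^{t+1})-f_{\min}\bigr)\le c_2\|w^t-w^\infty\|^2 .
$$

The claim follows with $c=c_1\sqrt{c_2}$. ∎

### B.3 Proof of Theorem 6

Set

$$
\rho=3s,\qquad\epsilon=\frac1{4\rho\Lambda},\qquad h=n\Lambda\ge\sqrt n+\Lambda,\qquad\zeta=\frac\epsilon{64h^2}.
$$

For $z\in\mathbb R^n$, let $H(z)$ be the block diagonal symmetric matrix with blocks $\begin{pmatrix}0&Z_j\\Z_j^\top&0\end{pmatrix}$. Its order is $d\le2n$, and $\|H(z)\|_{\rm op}=\Omega^\circ(z)$. The largest $\min(p_j,q_j)$ eigenvalues of block $j$ are the singular values of $Z_j$.

*Step 1: a deterministic net.* Define

$$
\mathcal P=\{(\beta,\theta):\theta\ge0,\ \Omega^\circ(A^\top\beta)\le\theta+h\},\qquad M(\beta,\theta)=(\theta+3h)I-H(A^\top\beta).
$$

On $\mathcal P$ we have $M\succeq2hI$, so the entries of $M^{-1}$ lie in $[-1/(2h),1/(2h)]$. This interval contains at most $65dh/\epsilon$ multiples of $\zeta/d$. For each such multiple $b$ and each pair $(i,k)$, consider

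$$
\operatorname{adj}(M)_{ik}-b\det M .
$$

These are at most $65d^3h/\epsilon$ polynomials of degree at most $d$ in the $m+1$ variables $(\beta,\theta)$. On $\mathcal P$, their signs are those of $(M^{-1})_{ik}-b$.

Let $\mathcal N\subset\mathcal P$ contain one point for each sign vector that occurs on $\mathcal P$. By (F2) and $\Lambda>3$,

$$
|\mathcal N|\le\bigl(99840\,e\,n^5\Lambda^2s\bigr)^{m+1}\le\bigl((7n\Lambda)^5s\bigr)^{m+1}.
$$

If two points of $\mathcal P$ have the same sign vector, the entries of their inverses differ by at most $\zeta/d$. Their matrices $M$ and $M'$ therefore satisfy

$$
\|M^{-1}-M'^{-1}\|_{\rm op}\le\zeta. \tag{14}
$$

*Step 2: the good event.* For $(\beta',\theta')\in\mathcal N$, put

$$
z'=\xi+A^\top\beta',\qquad w'=P_{(\theta'-\epsilon)_+}(z').
$$

By Lemma 5, Markov's inequality and a union bound, with probability at least $1-\delta/2$ all points of $\mathcal N$ satisfy

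$$
\kappa(w')\ln(1+\rho)\le\rho\langle\xi,w'\rangle+\tfrac{\rho^2}2\|w'\|^2+(m+1)\ln s+L. \tag{15}
$$

Almost surely, all blocks of all the $z'$ have full rank. By (F1), these properties and $\Omega^\circ(\xi)\le\Lambda$ hold together with probability at least $1-\delta$. We work on this event.

*Step 3: comparison with a net point.* Take any $\beta$ and $\theta\ge0$, and put $z=\xi+A^\top\beta$ and $w=P_\theta(z)$. If $\|w\|\ge\sqrt n$, then (13) follows from $\kappa(w)\le n$. Otherwise $\Omega^\circ(A^\top\beta)\le\theta+\sqrt n+\Lambda$, so $(\beta,\theta)\in\mathcal P$. Choose $(\beta',\theta')\in\mathcal N$ satisfying (14).

With $X=H(\xi)$, we have the identity

$$
(M-X)^{-1}-(M'-X)^{-1}=(I-M^{-1}X)^{-1}\,(M^{-1}-M'^{-1})\,(I-XM'^{-1})^{-1}.
$$

Since $\|X\|_{\rm op}\le h$, the two outer factors have norm at most $2$. The difference thus has norm at most $4\zeta$.

Consider corresponding singular values of corresponding blocks, and put

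$$
x=\sigma_i(Z_j)-\theta,\qquad x'=\sigma_i(Z_j')-\theta' .
$$

Both are at most $2h$. Weyl's inequality in block $j$ gives

$$
\left|\frac1{3h-x}-\frac1{3h-x'}\right|\le4\zeta .
$$

The function $y\mapsto1/(3h-y)$ is increasing on $(-\infty,2h]$, with derivative at least $1/(16h^2)$ on $[-h,2h]$. Hence

$$
|\max(x,-h)-\max(x',-h)|\le64h^2\zeta=\epsilon .
$$

This has two consequences. First, if $x>0$ then $x'>-\epsilon$. Together with $\sigma_i(Z_j')>0$, this shows that the corresponding singular value of $w'$ is positive. Second, that singular value is always at most $(x'+\epsilon)_+\le x_++2\epsilon$. Writing $\kappa'=\kappa(w')$, we obtain

$$
\kappa(w)\le\kappa',\qquad\|w'\|^2\le2\|w\|^2+8\epsilon^2\kappa'. \tag{16}
$$

*Step 4: conclusion.* By (2),

$$
\rho\langle\xi,w'\rangle\le\rho\Lambda\sqrt{\kappa'}\,\|w'\|\le\tfrac12\kappa'+\tfrac12\rho^2\Lambda^2\|w'\|^2 .
$$

By (16) and $8\rho^2\Lambda^2\epsilon^2=1/2$, the first two terms on the right of (15) sum to at most

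$$
\tfrac12\kappa'+\rho^2\Lambda^2\|w'\|^2\le\kappa'+18s^2\Lambda^2\|w\|^2 .
$$

Since $\ln(1+3s)-1\ge\ln s$, we conclude that

$$
\kappa(w)\ln s\le18s^2\Lambda^2\|w\|^2+(m+1)\ln s+L ,
$$

which is (13). ∎

### B.4 Proof of Lemma 7

Fix $w^*\in W^*$. By (9), $f_{\min}\le\lambda R$, so $\|w^*\|\le\Omega(w^*)\le R$. Theorem 3 and (12) give

$$
D_t(w^*)\le(\tfrac12+2\mu)R^2,\qquad\|w^t\|\le R+R\sqrt{1+4\mu}\le(2+2\mu)R. \tag{17}
$$

We first bound the dual error of $\hat\alpha^t$. Let

$$
N=\max\{\eta_t,\ \Omega^\circ(A^\top\beta^t)/\lambda\},\qquad b=N-\sum_{i<t}\eta_i=N-\eta_t+\eta_0>0 .
$$

Since $A^\top\beta^t=z^t-z^0$, we have $\Omega^\circ(A^\top\beta^t)\le\lambda\eta_t+\|w^t\|+\lambda\eta_0$. Hence

$$
\lambda b\le2\lambda\eta_0+\|w^t\|\le(2+4\mu)R .
$$

Summing (11) over the earlier iterations and using $w^0=0$ gives

$$
\sum_{i<t}\eta_if_\ell^*(-\alpha^i)\le-(N-b)f_{\min}.
$$

The point $\hat\alpha^t$ is the convex combination of the $\alpha^i$, with weights $\eta_i/N$, and of $0$, with weight $b/N$. Also $f_\ell^*(0)=-\inf f_\ell\le0$. Convexity and $\eta_t\le N$ therefore give

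$$
\eta_t\bigl(f_{\min}+f_\ell^*(-\hat\alpha^t)\bigr)\le bf_{\min}\le(2+4\mu)R^2. \tag{18}
$$

Next, $A^\top\hat\alpha^t\in\lambda K$, so by (3),

$$
\|w^{t+1}(\hat\alpha^t)\|=\operatorname{dist}(z^t+\eta_tA^\top\hat\alpha^t,\,2\lambda\eta_tK)\le\operatorname{dist}(z^t,\lambda\eta_tK)=\|w^t\| .
$$

Thus $\varphi_t(\alpha)\le\varphi_t(\hat\alpha^t)$ implies $E_t(\alpha)\le\eta_tf_\ell^*(-\hat\alpha^t)$. For such $\alpha$, identity (10) at $w^*$, together with (17) and (18), yields

$$
\tfrac12\|w^{t+1}(\alpha)-w^*\|^2\le D_{t+1}^\alpha(w^*)\le(\tfrac52+6\mu)R^2 .
$$

Finally, $\|w^{t+1}(\alpha)\|^2\le2R^2+2(5+12\mu)R^2=12(1+2\mu)R^2$. ∎

### B.5 Proof of Theorem 10

Put

$$
\omega=\frac1{\mu mp},\qquad J=\lceil2/\omega\rceil\le3\mu mp,\qquad q=m(2J)^p .
$$

The assumption on $n$ gives $mpq/2\le n/(2J)$. Draw disjoint $p$-element index sets $I_{k,i}$ uniformly at random, for $1\le k\le m/2$ and $1\le i\le q$.

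For any fixed $z^0$, some interval $[u,u+\omega]\subset[-1,1]$ contains at least $n/J$ of its entries. Call a set *good* if all the entries that it indexes lie in this interval. Conditionally on the earlier draws, each set is good with probability at least $(2J)^{-p}$. Hence every $k$ has a good set with probability at least $1-(m/2)e^{-m}\ge1/2$. By Fubini's theorem, we can fix the sets so that this holds with probability at least $1/2$ over $z^0$.

Give each column in $I_{k,i}$ the entries $(\cos(\pi i/q),\sin(\pi i/q))$ in rows $2k-1$ and $2k$. All other entries of $A$ are zero. Choose $t\ge1$ such that $\theta=2^t$ satisfies

$$
1+(\theta+2)\cos(\pi/q)\le\theta .
$$

On the event above, select one good set for each $k$. In rows $2k-1$ and $2k$, let $\bar\beta$ equal $\theta+\omega-u$ times the column of that set. Then $\bar w=P_\theta(z^0+A^\top\bar\beta)$ has entries in $[\omega,2\omega]$ on the selected sets and vanishes elsewhere. Thus

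$$
\kappa(\bar w)=mp/2,\qquad\|\bar w\|_1\le1/\mu .
$$

Take $f_\ell(x)=\|x-A\bar w\|^2/(2\gamma)$. Then $f_{\min}\le1/\mu$, which is (9). By Theorem 3, $f(w^t)$ is bounded uniformly in $\gamma$, so $Aw^t\to A\bar w$ as $\gamma\to0$.

By (8), $w^t$ and $\bar w$ minimize the same continuous, strongly convex function $\frac12\|w-z^0\|^2+\theta\|w\|_1$ over the parallel affine spaces $\{w:Aw=Aw^t\}$ and $\{w:Aw=A\bar w\}$, respectively. The distance between these spaces tends to zero, so $w^t\to\bar w$. For small $\gamma$ we therefore have $\kappa(w^t)\ge mp/2$. ∎
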